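# A Matching Lower Bound for Factorized AdaBoost.MH under Weak Learning on Pseudo-Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence proofs for AdaBoost.MH with factorized base classifiers call a binary weak learner on pseudo-labels. In effect, they assume an edge $\delta$ on *every* labeling of the $n$ training points. This is much more than classical boosting assumes, and the classical lower bounds do not cover it. We ask whether the stronger assumption allows fewer than order $\ln n/\delta^2$ rounds, and show that it does not. For any number of classes, any labels and any $n\ge\mathrm{poly}(1/\delta)$, we construct a base class with edge $\delta$ on all pseudo-labelings for which zero training error requires $\Omega(\ln n/\delta^2)$ binary classifiers. The bound holds for arbitrary real vote vectors, regardless of how the ensemble is found. Factorized AdaBoost.MH therefore has the optimal worst-case rate under the condition used to analyze it.

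## 1 Introduction

AdaBoost.MH [15] solves a $K$-class problem by maintaining weights on example–label pairs. In Kégl's factorized version [10], each round adds the product of one binary classifier and one vote vector. Kégl [9] reduces the choice of the binary classifier to a binary problem with pseudo-labels and pseudo-weights, and asks whether the total pseudo-weight can be kept away from zero. Zou, Zhou, Xu and Liu [17] prove that it can, and obtain zero training error after $O(K\ln(nK)/\delta^2)$ rounds. Zou and Xu [16] remove the leading factor $K$.

The resulting rate looks like that of binary AdaBoost, but it rests on a different assumption. AdaBoost needs an edge on the true labels. The factorized analysis needs one on the pseudo-labels, and these range over all of $\{-1,+1\}^n$.

Such a weak learner can be asked to cancel the errors of its earlier answers, so one might expect it to support much shorter ensembles. The standard hard instances [3, 11] suggest the same. Their classifiers behave like $\delta\mathbf y+\boldsymbol\xi$, where $\mathbf y$ is the true labeling and $\boldsymbol\xi$ is noise. If we offer the same noise with every labeling, then the difference of $\delta\mathbf y+\boldsymbol\xi$ and $-\delta\mathbf y+\boldsymbol\xi$ already fits the data. To our knowledge, the only lower bounds for boosting under the stronger assumption come from counting labelings [1]. For fixed $K$, counting cannot give more than order $1/\delta^2$, however large $n$ is.

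We make two **contributions**.

1. We observe that $\Omega(\ln n)$ classifiers can be necessary for any fixed $\delta<1$ (Theorem 3.3).
2. We prove the lower bound $\Omega(\ln n/\delta^2)$ (Theorem 3.4). This determines the worst-case size of a factorized ensemble up to a universal constant, for every $K$ and every label matrix, once $n\ge\mathrm{poly}(1/\delta)$ (Corollary 3.8).

Appendix B compares these results with earlier work.

## 2 Preliminaries

We have $n$ distinct training points and $K\ge2$ classes, and write $[n]=\{1,\dots,n\}$. Let $\mathcal Y$ be the set of one-hot label matrices $\mathbf Y\in\{-1,+1\}^{n\times K}$, which have one entry $+1$ in each row. Let $\mathcal W$ be the set of nonnegative $n\times K$ matrices whose entries sum to $1$. We identify a binary classifier with its values on the training points, so a base class is a set $\mathcal H\subseteq\{-1,+1\}^n$.

### 2.1 Factorized Ensembles

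An ensemble of size $T$ over $\mathcal H$ is a function

$$\mathbf f(i)=\sum_{t=1}^T\mathbf a_t\,\varphi_t(i),\qquad \varphi_t\in\mathcal H,\quad \mathbf a_t\in\mathbb R^K .$$

It has zero Hamming loss if $\operatorname{sign}(\mathbf f(i)_l)=y_{i,l}$ for all $i,l$, where $\operatorname{sign}(0)=+1$. Let $T_{\min}(\mathcal H,\mathbf Y)$ be the least size of such an ensemble.

After $T$ rounds, factorized AdaBoost.MH (Appendix A) outputs an ensemble with $\mathbf a_t=\alpha_t\mathbf v_t$ and $\mathbf v_t\in\{-1,+1\}^K$. It therefore needs at least $T_{\min}(\mathcal H,\mathbf Y)$ rounds to reach zero Hamming loss, with any base learner over $\mathcal H$.

### 2.2 Pseudo-Labels and the Upper Bound

For $\mathbf W\in\mathcal W$ and a vote vector $\mathbf v$, put $\mathbf u=(\mathbf W\odot\mathbf Y)\mathbf v$, where $\odot$ is the entrywise product. Example $i$ has pseudo-label $\operatorname{sign}(u_i)$ and pseudo-weight $|u_i|$. The total pseudo-weight and the edge are

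$$w'_\Sigma=\|\mathbf u\|_1,\qquad \gamma(\mathbf v,\varphi,\mathbf W)=\sum_{i=1}^n u_i\varphi(i).$$

In [16, 17], one takes a $\mathbf v$ maximizing $w'_\Sigma$ and applies the weak learning condition to the pseudo-labels. This supplies a $\varphi$ with $\gamma\ge\delta w'_\Sigma$.

By [16], the maximum of $w'_\Sigma$ is at least $1/3$. Briefly, let $\rho$ be the total weight on true labels. The vector $\mathbf v=-\mathbf 1$ gives $w'_\Sigma\ge1-2\rho$. A uniformly random $\mathbf v$ gives $\mathbb E\,w'_\Sigma\ge\rho$, as one sees by multiplying each $u_i$ by the vote of its true class. Finally, $\max\{1-2\rho,\rho\}\ge1/3$.

Each round thus has edge at least $\delta/3$, and the weighted Hamming loss after $T$ rounds is at most $\exp(-\delta^2T/18)$ [15, 16]. With the initial weights in Appendix A, it is zero once

$$T>\frac{18\ln(2n(K-1))}{\delta^2}.\tag{1}$$

### 2.3 The Condition behind the Upper Bound

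We adapt a term from [1] and allow real-valued classes.

**Definition 2.1.** Let $\Omega$ be a finite set. A compact class $\mathcal F\subseteq[-1,1]^\Omega$ is *$\delta$-interpolating* if

$$\max_{f\in\mathcal F}\sum_{\omega\in\Omega}u_\omega f(\omega)\ge\delta\|\mathbf u\|_1\quad\text{for all }\mathbf u\in\mathbb R^\Omega .$$

By the separation theorem, this is equivalent to $[-\delta,\delta]^\Omega\subseteq\operatorname{conv}\mathcal F$.

Fact 3.1 below shows that this is exactly the condition used in Section 2.2. Our **question** is:

> *If the base class has edge $\delta$ on all pseudo-labelings, is there always a factorized ensemble with zero Hamming loss and $o(\ln n/\delta^2)$ terms?*

We answer it as follows.

> *No. For $\delta\le1/2$, $n\ge\mathrm{poly}(1/\delta)$ and every $\mathbf Y\in\mathcal Y$, the largest value of $T_{\min}(\mathcal H,\mathbf Y)$ over $\delta$-interpolating classes $\mathcal H$ is $\Theta(\ln n/\delta^2)$.*

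## 3 Our Solution

We first restate the question as one about linear spans and give a simple construction with the right dependence on $n$. The joint dependence on $n$ and $\delta$ takes three further steps.

- We build an interpolating class in which every short combination has a very small normalized margin.
- We attach to its members patterns that can be averaged out, but that no short combination can cancel to such high precision. This turns the small margin into a mistake.
- We convert the real-valued functions into binary classifiers.

Call a class *$T$-hard* if no real linear combination of at most $T$ of its members is strictly positive everywhere.

**Fact 3.1.** For any $\mathbf Y\in\mathcal Y$, the following are equivalent.

(1) For every $\mathbf W\in\mathcal W$ and every $\mathbf v$ maximizing $w'_\Sigma$, some $\varphi\in\mathcal H$ has $\gamma(\mathbf v,\varphi,\mathbf W)\ge\delta w'_\Sigma$.

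(2) $\mathcal H$ is $\delta$-interpolating.

*Proof.* Clearly (2) implies (1). Conversely, let $\|\mathbf u\|_1=1$. In row $i$, put weight $|u_i|$ on a single entry with $y_{i,l}=\operatorname{sign}(u_i)$. Every vote vector then has $w'_\Sigma=1$. In particular, $\mathbf v=\mathbf 1$ is a maximizer, and $(\mathbf W\odot\mathbf Y)\mathbf 1=\mathbf u$. □

**Fact 3.2.** Suppose there is a $\delta$-interpolating, $T$-hard class of binary classifiers on $m\le n/2$ points. Then for every $\mathbf Y\in\mathcal Y$ there is a $\delta$-interpolating $\mathcal H\subseteq\{-1,+1\}^n$ with $T_{\min}(\mathcal H,\mathbf Y)>T$.

*Proof.* Some column $l$ of $\mathbf Y$ has at least $n/2$ negative entries. Place the given class on $m$ of these examples, and extend its members to the other examples in all possible ways. The resulting class is $\delta$-interpolating. Zero Hamming loss requires $-\mathbf f(i)_l>0$ on the $m$ examples, which is impossible with $T$ terms. □

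It remains to construct hard classes on few points.

**Theorem 3.3 (A lower bound for a fixed edge).** *For all integers $r\ge2$ and $T\ge1$, there is a $(1-1/r)$-interpolating, $T$-hard class of binary classifiers on $2\binom{rT}{T}$ points.*

*Proof of Theorem 3.3.* The points are the pairs $(J,\sigma)$, where $J$ is a $T$-element subset of $[rT]$ and $\sigma=\pm1$. Let $\mathcal H_j$ contain all classifiers with $\varphi(J,+1)=-\varphi(J,-1)$ whenever $j\in J$, and take $\mathcal H=\bigcup_j\mathcal H_j$.

Given a labeling $y$, choose $j\in[rT]$ and $\varepsilon\in\{-1,+1\}$ independently and uniformly. Set $\varphi(J,\sigma)=\varepsilon\sigma$ if $j\in J$, and $\varphi(J,\sigma)=y(J,\sigma)$ otherwise. Then $\varphi\in\mathcal H$ and $\mathbb E\varphi=(1-1/r)y$, which proves interpolation.

Given $\varphi_t\in\mathcal H_{j_t}$ for $t\in[T]$, choose $J\supseteq\{j_1,\dots,j_T\}$. Every combination of the $\varphi_t$ has opposite values at $(J,+1)$ and $(J,-1)$, which proves hardness. □

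**Remark 1.** *Since $\binom{rT}{T}\le(er)^T$, the factor $\ln n$ is necessary for every fixed $\delta<1$. Theorem 3.3 says nothing about its coefficient as $\delta\to0$. Even combined with counting, it leaves open an upper bound such as $O(1/\delta^2+\ln n/\delta)$ for fixed $K$.*

Our main theorem excludes such a bound.

**Theorem 3.4 (A lower bound for every edge).** *There is a universal constant $C_0$ with the following property. For every $0<\delta\le1/2$ and every integer $T\ge1$, there is a $\delta$-interpolating, $T$-hard class of binary classifiers on at most*

$$\left(e^{\delta^2T}/\delta\right)^{C_0}$$

*points.*

The proof uses three lemmas. For a positive integer $L$, write $\Gamma_L=\{k/L:k\in\mathbb Z,\ |k|\le L\}$. For functions on a finite set, $\|u\|$ without a subscript denotes the *average* of $|u|$, and $\langle u,g\rangle$ denotes the average of $ug$.

**Lemma 3.5 (Short combinations have small margins).** *Let $0<\beta\le1/2$, and let $T\ge1$ and $L\ge4$ be integers. Put*

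$$s=\left\lceil 32L^4e^{4\beta^2T}\,T\ln(8TL^2)\right\rceil .$$

*There is a $(\beta/3)$-interpolating class $\mathcal G\subseteq\Gamma_L^{s}$ such that, for all $g_1,\dots,g_T\in\mathcal G$ and all real $\alpha_1,\dots,\alpha_T$,*

$$\min_{i\in[s]}\sum_{t=1}^T\alpha_tg_t(i)\le\frac5L\sum_{t=1}^T|\alpha_t| .$$

*Proof of Lemma 3.5.* Put $\eta=1/L$ and $N=4TL^2$. Let $\mathcal J$ be the family of $T$-element subsets of $[N]$.

**Step 1: measures on a large cube.** Let $\mu$ be the distribution on $\{-1,+1\}^N$ with independent coordinates of mean $\beta$. For $J\in\mathcal J$, let $\mu_J$ be the product distribution obtained by making the coordinates in $J$ unbiased. Its density with respect to $\mu$ satisfies

$$\rho_J(z)=\prod_{j\in J}\frac1{1+\beta z_j},\qquad \mathbb E_\mu\rho_J^2=(1-\beta^2)^{-T}\le e^{2\beta^2T}.$$

Put $\theta=Le^{2\beta^2T}$ and $\psi_J=\min\{\rho_J,\theta\}$. Then

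$$\mathbb E_\mu|\rho_J-\psi_J|\le\mathbb E_\mu\rho_J^2/\theta\le\eta.\tag{2}$$

Under $\mu_J$, the average $\bar z=\frac1N\sum_jz_j$ has mean $\beta(1-T/N)$ and variance at most $1/N$. Hence

$$\mathbb E_{\mu_J}|\bar z-\beta|\le\frac{\beta T}{N}+\frac1{\sqrt N}\le\eta.\tag{3}$$

For $\lambda\in\mathbb R^{\mathcal J}$, write $\rho_\lambda=\sum_J\lambda_J\rho_J$ and $\psi_\lambda=\sum_J\lambda_J\psi_J$.

**Step 2: passing to $s$ points.** Draw $z^1,\dots,z^s$ independently from $\mu$. Inside $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, we regard $\psi_\lambda$ as the function $i\mapsto\psi_\lambda(z^i)$ on $[s]$. With independent Rademacher signs $\varepsilon_i$,

$$\begin{aligned}
\mathbb E\sup_{\|\lambda\|_1\le1}\Big|\|\psi_\lambda\|-\mathbb E_\mu|\psi_\lambda|\Big|
&\overset{a}{\le}2\,\mathbb E\sup_{\|\lambda\|_1\le1}\Big|\frac1s\sum_i\varepsilon_i|\psi_\lambda(z^i)|\Big|\\
&\overset{b}{\le}4\,\mathbb E\max_{J\in\mathcal J}\Big|\frac1s\sum_i\varepsilon_i\psi_J(z^i)\Big|\\
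&\overset{c}{\le}4\theta\sqrt{\frac{2\ln(2|\mathcal J|)}s}\ \le\ \eta .
\end{aligned}$$

Here $a$ is symmetrization. Step $b$ is the contraction principle [12, Theorem 4.12] for the $1$-Lipschitz map $|\cdot|$, followed by maximization over the vertices of the $\ell_1$ ball. Step $c$ is Massart's lemma [13], which states that $\mathbb E\max_{x\in X}\sum_i\varepsilon_ix_i\le\sqrt{2\ln|X|}\,\max_{x\in X}\|x\|_2$ for a finite set $X$. The last inequality uses $\ln(2|\mathcal J|)\le T\ln(2N)$.

Combining this with (2), we can fix a sample for which

$$\Big|\|\psi_\lambda\|-\mathbb E_\mu|\rho_\lambda|\Big|\le2\eta\|\lambda\|_1\quad\text{for all }\lambda\in\mathbb R^{\mathcal J}.\tag{4}$$

In particular, $\|\psi_J\|\ge1-2\eta\ge1/2$ for all $J$.

**Step 3: an interpolating class.** For $j\in[N]$, define

$$G_j=\left\{g\in[-1,1]^s:\ |\langle g,\psi_J\rangle|\le2\eta\text{ for all }J\ni j\right\}.$$

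Fix $u\in\mathbb R^s$, and let $\epsilon=\max_j\max_{g\in G_j}\langle g,u\rangle$. We show that $\epsilon\ge\beta\|u\|/3$.

By linear programming duality, for each $j$ there is a $\lambda^j$ supported on $\{J:j\in J\}$ with

$$\|u-\psi_{\lambda^j}\|+2\eta\|\lambda^j\|_1=\max_{g\in G_j}\langle g,u\rangle\le\epsilon.\tag{5}$$

Applying (4) to $\lambda^1-\lambda^j$ and to $\lambda^1$, and using (5), we get

$$\mathbb E_\mu|\rho_{\lambda^1}-\rho_{\lambda^j}|\le2\epsilon,\qquad \|u\|\le\epsilon+\mathbb E_\mu|\rho_{\lambda^1}|.\tag{6}$$

The signed measure $\sum_J\lambda^j_J\mu_J$ is invariant under flipping coordinate $j$. So is its absolute value, which means that $\mathbb E_\mu[z_j|\rho_{\lambda^j}|]=0$. This is what lets us treat all sign patterns of $u$ at once.

By (6), $\mathbb E_\mu[z_j|\rho_{\lambda^1}|]\le2\epsilon$ for every $j$. Averaging over $j$ and using (3) and (5) gives

$$\beta\,\mathbb E_\mu|\rho_{\lambda^1}|\le\mathbb E_\mu\big[\bar z\,|\rho_{\lambda^1}|\big]+\sum_J|\lambda^1_J|\,\mathbb E_{\mu_J}|\bar z-\beta|\le2\epsilon+\eta\|\lambda^1\|_1\le\frac52\epsilon .$$

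Now (6) yields $\beta\|u\|\le\beta\epsilon+\frac52\epsilon\le3\epsilon$. Thus $\bigcup_jG_j$ is $(\beta/3)$-interpolating.

Let $\mathcal G$ consist of the vectors in $\Gamma_L^s$ within $\ell_\infty$-distance $\eta$ of $\bigcup_jG_j$. Every vector in $[-1,1]^s$ is a convex combination of its coordinatewise roundings to $\Gamma_L$. Hence $\mathcal G$ is also $(\beta/3)$-interpolating.

**Step 4: the margin.** Suppose $g_t$ is within distance $\eta$ of $G_{j_t}$. Choose $J\supseteq\{j_1,\dots,j_T\}$, and let $\pi$ be the distribution on $[s]$ proportional to $\psi_J$. Then $|\mathbb E_\pi g_t|\le2\eta/\|\psi_J\|+\eta\le5\eta$ for every $t$. The minimum of $\sum_t\alpha_tg_t$ is at most its expectation under $\pi$, which proves the lemma. □

The next lemma is the argument of [17, Theorem 3.4], applied to an arbitrary real matrix. We use it as a component of the hard instance.

**Lemma 3.6.** *The class $\mathcal R=\{\mathbf x\mathbf v^\top:\mathbf x\in\{-1,+1\}^M,\ \mathbf v\in\{-1,+1\}^B\}$ is $(1/\sqrt{2B})$-interpolating on $[M]\times[B]$.*

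*Proof of Lemma 3.6.* Let $\mathbf U$ have rows $\mathbf U_1,\dots,\mathbf U_M$. For uniform $\mathbf v$, the Khintchine inequality [6] gives $\mathbb E|\mathbf U_j\mathbf v|\ge\|\mathbf U_j\|_2/\sqrt2\ge\|\mathbf U_j\|_1/\sqrt{2B}$. Summing over $j$, we obtain

$$\max_{\mathbf x,\mathbf v}\mathbf x^\top\mathbf U\mathbf v=\max_{\mathbf v}\|\mathbf U\mathbf v\|_1\ge\frac1{\sqrt{2B}}\sum_j\|\mathbf U_j\|_1 .\qquad\square$$

Although $\mathcal R$ is interpolating, $T$ of its members approximate a random matrix only to precision $2^{-O(1+T/B)}$. We need this for a large family of matrices simultaneously.

**Lemma 3.7 (Patterns that are hard to cancel).** *Let $T,B,P,M$ be positive integers with $M\ge\max\{B,12T,\log_2P\}$, and put $Q=16\cdot2^{\lceil10T/B\rceil}$. There are $\zeta_1,\dots,\zeta_P\in\Gamma_Q^{M\times B}$ such that*

$$\|\zeta_a-e\|\ge\frac1{8Q}$$

*whenever $a\in[P]$ and $e$ is a linear combination of at most $2T$ matrices $\zeta_{a'}$ with $a'\ne a$ and at most $T$ members of $\mathcal R$.*

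*Proof of Lemma 3.7.* Put $D=MB$. Fix a subspace $E\subseteq\mathbb R^D$ of dimension $d\le3T\le D/4$, and let $\zeta$ be uniform on $\Gamma_Q^D$.

Among the minimizers $e\in E$ of $\|\zeta-e\|$, choose one whose set $Z$ of agreements with $\zeta$ is largest. No nonzero $e'\in E$ vanishes on $Z$. Otherwise $t\mapsto\|\zeta-e-te'\|$ would be affine near its minimum $t=0$, hence constant there, and we could move $t$ until one more coordinate agrees. So there is a set $Z_0\subseteq Z$ of size $d$ for which the restriction $E\to\mathbb R^{Z_0}$ is bijective. Given $Z_0$, the vector $e$ is determined by the entries of $\zeta$ on $Z_0$.

Suppose $\|\zeta-e\|<1/(8Q)$. By Markov's inequality, $|\zeta-e|<1/(2Q)$ on at least $3D/4$ coordinates. This therefore holds on some set $Z_1$ that is disjoint from $Z_0$ and has at least $D/2$ elements.

For fixed $Z_0,Z_1$, condition on the entries in $Z_0$. Each entry in $Z_1$ then has at most one admissible value among its $2Q+1$ possible values. There are at most $4^D$ pairs $(Z_0,Z_1)$, so

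$$\mathbb P\left[\min_{e\in E}\|\zeta-e\|<\frac1{8Q}\right]\le4^D(2Q)^{-D/2}=(8/Q)^{D/2}\le2^{-D/2-5TM}.\tag{7}$$

Now draw $\zeta_1,\dots,\zeta_P$ independently and uniformly. There are at most $P^{2T+1}2^{(M+B)T}\le2^{5TM}$ ways to choose $a$, the other indices, and the members of $\mathcal R$. For each choice, the resulting span is independent of $\zeta_a$ and has dimension at most $3T$. By (7) and a union bound, the conclusion fails with probability at most $2^{-D/2}<1$. □

*Proof of Theorem 3.4.* If $1/24<\delta\le1/2$, Theorem 3.3 with $r=2$ gives a suitable class on $2\binom{2T}T\le4^T\le e^{800\delta^2T}$ points. Assume from now on that $\delta\le1/24$.

**Step 1: the construction.** Put

$$\beta=12\delta,\qquad B=\left\lfloor\frac1{18\delta^2}\right\rfloor,\qquad Q=16\cdot2^{\lceil10T/B\rceil},\qquad L=100QT^2 .$$

Take $s$ and $\mathcal G$ from Lemma 3.5. Let $P=(T+1)|\mathcal G|$, and let $M$ be the least even integer with $M\ge\max\{B,12T,\log_2P\}$. Index the matrices of Lemma 3.7 as $\zeta_{g,k}$, where $g\in\mathcal G$ and $k$ is a residue modulo $T+1$.

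Let $I=[M]\times[B]$ and $\Omega=[s]\times I\times\{-1,+1\}$. The class $\mathcal F$ consists of three types of functions of $(i,p,\sigma)\in\Omega$.

- **Type A:** $F_{g,k}(i,p,\sigma)=\frac12g(i)+\frac\sigma4\big(\zeta_{g,k}(p)-\zeta_{g,k+1}(p)\big)$.
- **Type B:** $\sigma\,c_i(p)$, for any $c_1,\dots,c_s\in\mathcal R$.
- **Type C:** $b_i(p)$, for any $b_1,\dots,b_s\in\{-1,+1\}^I$ that each sum to zero.

Since $Q$ divides $L$, all these functions take values in $\Gamma_{4L}$. This is exactly the set of possible averages of $8L$ signs.

Our points are $\Omega\times[8L]$, and we call each set $\{\omega\}\times[8L]$ a *cell*. For a function $h$ on the points, let $\bar h:\Omega\to\mathbb R$ record its averages over the cells. Define

$$\mathcal H=\left\{\varphi\in\{-1,+1\}^{\Omega\times[8L]}:\ \bar\varphi\in\mathcal F\cup(-\mathcal F)\cup\{0\}\right\}.$$

**Step 2: $\mathcal H$ is $\delta$-interpolating.** Write $\mathcal C=\operatorname{conv}\mathcal H$, and regard functions on $\Omega$ as functions on the points that are constant on cells. Every $F\in\mathcal F$ is the average of all sign vectors $\varphi$ with $\bar\varphi=F$. Hence $\mathcal F\subseteq\mathcal C$.

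For even $D$, the polytope $\{x\in[-1,1]^D:\sum_jx_j=0\}$ is the convex hull of its sign vectors. Indeed, a vertex has at least $D-1$ coordinates equal to $\pm1$, and parity forces the last one to be $\pm1$ as well.

Let $y$ be any function on the points with $|y|\le1$. Decompose it as

$$y=y_0(i)+y_1(i,p)+\sigma y_2(i,p)+(y-\bar y).$$

Here $\sigma y_2$ is the part of $\bar y$ that is odd in $\sigma$, $y_0+y_1$ is the even part, and $y_0$ is the average of the even part over $p$. Thus $|y_0|,|y_2|\le1$ and $|y_1|,|y-\bar y|\le2$. We treat the four terms in turn.

- The average of $F_{g,k}$ over $k$ is $g/2$. Lemma 3.5 therefore gives $y_0\in(6/\beta)\mathcal C$.
- Each $y_1(i,\cdot)$ sums to zero, and $|I|$ is even. Type C gives $y_1\in2\mathcal C$.
- Lemma 3.6, applied separately for each $i$, and type B give $\sigma y_2\in\sqrt{2B}\,\mathcal C$.
- The function $y-\bar y$ sums to zero on each cell. The classifiers with $\bar\varphi=0$ give $y-\bar y\in2\mathcal C$.

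The set $\mathcal C$ is convex and contains $0$, and

$$\frac6\beta+\sqrt{2B}+4\le\frac1{2\delta}+\frac1{3\delta}+\frac1{6\delta}=\frac1\delta .$$

It follows that $\delta y\in\mathcal C$.

**Step 3: $\mathcal H$ is $T$-hard.** We prove the stronger statement

$$\text{if a combination }h\text{ of at most }T\text{ members of }\mathcal H\text{ is nonnegative, then }h=0.\tag{8}$$

The function $\bar h$ is nonnegative and is a linear combination of at most $T$ members of $\mathcal F$. After merging repeated terms, let $\alpha_{g,k}$ be the coefficient of $F_{g,k}$, and put $A=\sum_{g,k}|\alpha_{g,k}|$. We can write

$$\bar h(i,p,\sigma)=\frac12\sum_{g,k}\alpha_{g,k}\,g(i)+b(i,p)+\sigma r_i(p),$$

where each $b(i,\cdot)$ sums to zero and

$$r_i=\frac14\sum_{g,k}(\alpha_{g,k}-\alpha_{g,k-1})\,\zeta_{g,k}+\big(\text{a combination of at most }T\text{ members of }\mathcal R\big).$$

At most $T$ of the $\alpha_{g,k}$ are nonzero, so one of them has absolute value at least $A/T$. For the same $g$, one of the $T+1$ coefficients is zero. Hence some difference $\alpha_{g,k}-\alpha_{g,k-1}$ has absolute value at least $A/T^2$. In total, at most $2T$ differences are nonzero. Lemma 3.7 now gives

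$$\|r_i\|\ge\frac{A}{4T^2}\cdot\frac1{8Q}=\frac A{32QT^2}\quad\text{for every }i\in[s].$$

This holds however large the coefficients of types B and C are.

By Lemma 3.5, some $i$ satisfies $\sum_{g,k}\alpha_{g,k}g(i)\le5A/L$. For this $i$, minimize over $\sigma$ and average over $p$ to obtain

$$0\le\frac1{|I|}\sum_{p\in I}\min_\sigma\bar h(i,p,\sigma)\le\frac{5A}{2L}-\|r_i\|\le\frac A{40QT^2}-\frac A{32QT^2}.$$

Therefore $A=0$. Functions of types B and C have average zero, so $h$ has average zero. Since $h\ge0$, this proves (8).

**Step 4: the number of points.** Put $\Lambda=e^{\delta^2T}/\delta\ge24$. Then $T\le\Lambda^2$ and $1/(36\delta^2)\le B\le\Lambda^2$. It follows that $Q\le32\cdot2^{360\delta^2T}$, and hence $L$ and $s$, are bounded by fixed powers of $\Lambda$. So is $M$, because $\log_2P\le\log_2(T+1)+s\log_2(2L+1)$. The number of points is $16sMBL\le\Lambda^{C_0}$ for a universal $C_0$, which we take to be at least $800$. □

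We can now match the upper bound (1).

**Corollary 3.8 (The optimal number of rounds).** *Let $0<\delta\le1/2$ and $n\ge\delta^{-2C_0-2}$. For every $K\ge2$ and every $\mathbf Y\in\mathcal Y$,*

$$\frac{\ln n}{2C_0\delta^2}\ \le\ \max_{\mathcal H\ \delta\text{-interpolating}}T_{\min}(\mathcal H,\mathbf Y)\ \le\ \frac{18\ln(2n^2)}{\delta^2}+1 .$$

*Proof of Corollary 3.8.* Take $T=\lfloor\ln n/(2C_0\delta^2)\rfloor\ge1$. The class in Theorem 3.4 uses at most $\sqrt n\,\delta^{-C_0}\le\delta n\le n/2$ points. Fact 3.2 gives a class with $T_{\min}\ge T+1$, which proves the lower bound.

For the upper bound, classes with no training examples have identical columns in $\mathbf Y$ and can share their votes. Keeping only one such column, we may assume $K\le n+1$. Factorized AdaBoost.MH then gives the required ensemble by (1). □

**Remark 2.** *The lower bound does not rely on excluding constant classifiers or on using the Hamming loss. Let $\delta\le1/24$, let $m$ be the number of points in the construction, and suppose classes $1$ and $2$ each have at least $m/2$ examples. Fill every cell with equally many examples of the two classes. Let $\tau$ be $+1$ on class $1$ and $-1$ on class $2$, and use the classifiers $\tau\varphi$ with $\varphi\in\mathcal H$, extended in all ways to the other examples.*

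*This class is $\delta$-interpolating, and it contains both constants because $\bar\tau=0$. If an ensemble of size $T$ is correct under the rule $\arg\max_l\mathbf f(i)_l$, then $\tau\cdot(\mathbf f_1-\mathbf f_2)\ge0$ on the $m$ points. By (8), the two scores agree on all of them. Any fixed order for breaking ties then makes a mistake, a contradiction.*

## 4 Discussion

Corollary 3.8 concerns which ensembles exist. It therefore applies to exhaustive base learners, real-valued or abstaining votes, totally corrective updates, pruning after training, and any other rule for producing pseudo-labels. In the stated range, none of these improves the worst-case size achieved by factorized AdaBoost.MH by more than a constant factor.

The result also has a geometric reading. A polytope with vertices in $\{-1,+1\}^n$ can contain the whole cube $[-\delta,\delta]^n$, while no subspace spanned by $c\ln n/\delta^2$ of its vertices meets the open positive orthant. Here $c>0$ is universal.

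There are three limits to the result.

- We need $n\ge\delta^{-C}$ for a large constant $C$. Some restriction is necessary, since an interpolating class spans $\mathbb R^n$ and so $T_{\min}\le n$. We do not determine the optimal size for $\delta^{-2}\le n\le\delta^{-C}$.
- The hard class is built for the given labels. Particular base classes may admit smaller ensembles.
- Linear aggregation is essential. With unrestricted aggregation, $O(\ln n/\delta)$ binary classifiers suffice for two classes [1].

## 5 Conclusion

The analysis of factorized AdaBoost.MH assumes weak learnability of every pseudo-labeling. We have shown that, under this assumption and for $n\ge\mathrm{poly}(1/\delta)$, the worst-case number of factorized classifiers needed for zero training error is $\Theta(\ln n/\delta^2)$. The constants depend on neither the number of classes nor the labels. The convergence bound of [17], as sharpened in [16], is therefore of optimal order.

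## A The Pseudocode of Factorized AdaBoost.MH

The upper bound (1) refers to the following form of the algorithm in [9, 10, 17].

1. Set $w_{i,l}=\frac1{2n}$ if $y_{i,l}=+1$, and $w_{i,l}=\frac1{2n(K-1)}$ otherwise.
2. For $t=1,\dots,T$:
   - Choose $\mathbf v_t$ and $\varphi_t$ as in Section 2.2, or any pair with a larger edge. Call the edge $\gamma_t$.
   - If $\gamma_t=1$, return $\mathbf v_t\varphi_t$. Otherwise set $\alpha_t=\frac12\ln\frac{1+\gamma_t}{1-\gamma_t}$.
   - Multiply each $w_{i,l}$ by $\exp(-\alpha_tv_{t,l}\varphi_t(i)y_{i,l})$ and renormalize.
3. Return $\sum_t\alpha_t\mathbf v_t\varphi_t$.

## B Related Works

Zou and Xu [16] compute the minimax value of $w'_\Sigma$ exactly. This shows that one step of the convergence proof is tight, but gives no lower bound on the number of rounds.

Freund [3] proves the optimality of the classical boosting rate for majority votes. Klein and Young [11] and Grønlund, Larsen and Mathiasen [5] prove lower bounds for approximating the optimal margin, and [14] treats sparse approximation by convex combinations. These results do not impose an edge on every labeling. Relabeling is known to be useful in agnostic boosting [7], which is a further reason to ask whether it helps here.

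The closest work is that of Alon, Gonen, Hazan and Moran [1]. They introduce interpolated sets and use counting to obtain lower bounds for weighted votes that are nearly quadratic in the inverse edge. The largest possible size of an interpolated set in terms of the VC dimension is determined up to constants in [2]. Counting labelings cannot prove Theorem 3.4. Massart's lemma, applied to random labels, shows that a $\delta$-interpolating class has $|\mathcal H|\ge e^{\delta^2n/2}$. Hence $|\mathcal H|^T\ge K^n$ as soon as $T\ge2\ln K/\delta^2$.

Several of our ingredients have earlier sources. Theorem 3.3 uses the standard set system separating fractional from integral covers. Sets that are far from convex although their convex hull resembles a cube also occur in the study of Banach envelopes [8]. In Lemma 3.5, the comparison of biased and unbiased coins follows the idea of the classical lower bounds [3, 11], and the use of duality to move between a sample and the whole cube is in the style of transference arguments [4]. Lemma 3.6 comes from [17].
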